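\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\orient}{orient}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\gap}{gap}
\newcommand{\rt}{\widehat{\mathrm{rt}}}
\newcommand{\frt}{\widehat{\mathrm{frt}}}

\numberwithin{algorithm}{section}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Planar Quickhull Does Not Accumulate Error Through Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Koopman and Scholz bound the forward error of planar floating point Quickhull by twice the recursion depth times the error of selecting a farthest point. We remove the depth from this bound, assuming no overflow or underflow. If farthest points are selected by their computed orientation, the error in single or higher precision is at most $93\epsilon$ times the largest absolute coordinate, whatever the number and order of the points. Here $\epsilon$ is the machine precision. For this selection rule and for theirs, explicit IEEE-754 inputs with up to $1/(800\epsilon)$ points show that the new bounds are optimal up to a constant factor.
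\end{abstract}

\section{Introduction}

Quickhull finds the convex hull $CH(P)$ of $n$ points in the plane by repeatedly splitting an edge at the point farthest beyond it, which we call the pivot. In floating point arithmetic it can choose the wrong pivot, and it can put a point on the wrong side of an edge. Every later call inherits these mistakes, so one may expect the error to grow with the recursion depth $D$.

The best bound we know of does grow in this way. Koopman and Scholz \cite[Theorem~1]{KS25} bound the forward error by $2DF_n$, where $F_n$ bounds the error of a single pivot. For their three ways of finding a pivot, $F_n$ is $O(n\epsilon)$, $O(\sqrt n\,\epsilon)$ and $O(\log(n)\epsilon)$. As $D \le n$, the simplest implementation gets the bound $O(n^2\epsilon)$. They arrive at a logarithmic bound by assuming both a balanced recursion and a hypothesis on randomly ordered input.

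We show that the errors of different recursion levels do not add up. The upper bounds below hold in the standard model of rounding without overflow or underflow, and need no assumption on general position, input order or depth. Our contributions are as follows.

\begin{itemize}
\item We bound the forward error by twice the vertical error of one pivot, plus that of one right-turn test (Theorem~\ref{thm:main}). For the three unmodified implementations of \cite{KS25} this gives $O(n\epsilon)$, $O(\sqrt n\,\epsilon)$ and $O(\log(n)\epsilon)$.
\item We obtain a forward error of at most $93\epsilon$ when the pivot is the point of largest computed orientation (Corollary~\ref{cor:main}).
\item We show that the \emph{convex hull of} the output has error at most $13\epsilon$, however the pivots are chosen (Theorem~\ref{thm:hull}).
\item We give a variation of Quickhull that lists exactly the hull vertices of an input perturbed by $O(\epsilon)$ (Theorem~\ref{thm:backward}).
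\item We match the first two bounds up to constant factors in IEEE-754 arithmetic, for $n \le 1/(800\epsilon)$. The same construction, with the precision allowed to grow, disproves the random-order hypothesis of \cite{KS25} (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background}

\subsection{Quickhull}

Let $P$ be a set of $n$ points with floating point coordinates. We assume they are not all on one vertical line, since coordinate comparisons solve that case exactly. A point $u$ is to the left of the directed line $pq$ when
\[
\orient(p,u,q) = (q_x-p_x)(u_y-p_y)-(q_y-p_y)(u_x-p_x)
\]
is positive. We use the two tests of \cite{KS25}. With $fl$ denoting a rounded operation, the \emph{distance test} $\frt(p,q,u,u')$ is
\begin{equation}\label{eq:test}
fl\big(fl(q_x-p_x)\,fl(u_y-u'_y)\big) > fl\big(fl(q_y-p_y)\,fl(u_x-u'_x)\big).
\end{equation}
Without rounding it would say that $\orient(p,u,q)>\orient(p,u',q)$. The \emph{right-turn test} is the special case $\rt(p,u,q) := \frt(p,q,u,p)$.

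\begin{algorithm}[ht]
\caption{Floating point Quickhull.}\label{alg:qh}
\begin{algorithmic}[1]
\State Let $a$ be a left-most and $b$ a right-most point of $P$.
\State Output \Call{Chain}{$a,b,P$} followed by \Call{Chain}{$b,a,P$}.
\Function{Chain}{$p,q,X$}
  \State $S := \{u \in X\setminus\{p,q\} \mid \rt(p,u,q)\}$, kept in the order of $X$.
  \If{$S=\emptyset$}
    \State \Return the edge $pq$.
  \EndIf
  \State Choose a pivot $r\in S$.
  \State \Return \Call{Chain}{$p,r,S$} followed by \Call{Chain}{$r,q,S$}.
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:qh} is Algorithm~4.1 of \cite{KS25}, written so that it returns edges. We call the two halves of its output the \emph{upper} and \emph{lower chain}. The two recursive calls filter $S$ independently, so a point may survive in both. We consider two kinds of pivot rule.

A \emph{reduction} places the points of $S$ on the leaves of a binary tree according to their position in $S$. Each inner node has two children, and passes on $u$ if $\frt(p,q,u,u')$ holds for their points $u,u'$, and $u'$ otherwise. We say that the point passed on \emph{beats} the other. The sequential, blocked and pairwise reductions of \cite{KS25} use trees of height $O(n)$, $O(\sqrt n)$ and $O(\log n)$, taking blocks of size about $\sqrt n$.

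The \emph{key rule} chooses a point of $S$ that maximises
\[
\key(u) := fl\Big(fl\big(fl(q_x-p_x)\,fl(u_y-p_y)\big) - fl\big(fl(q_y-p_y)\,fl(u_x-p_x)\big)\Big).
\]
Both products are already computed by $\rt(p,u,q)$, so this takes one subtraction and one comparison per point.

\subsection{Numerical Robustness}

We assume that comparisons are exact and that $fl(x\circ y)=(1+\delta)(x\circ y)$ with $|\delta|\le\epsilon\le 2^{-24}$ for subtraction and multiplication. IEEE-754 arithmetic in single or higher precision satisfies this in the absence of overflow and underflow. Put $\gamma_k=k\epsilon/(1-k\epsilon)$. If $k\epsilon<1$, a product of $k$ factors $(1+\delta_i)^{\pm1}$ equals $1+\theta$ with $|\theta|\le\gamma_k$ \cite[Lemma~3.1]{Higham02}.

Let $K=CH(P)$, let $M$ be the largest absolute value of a coordinate in $P$, and put
\[
Y := \max_{u\in P}u_y-\min_{u\in P}u_y\le 2M,\qquad \eta := \gamma_6Y .
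\]
The output of Quickhull is a closed polygonal curve $\Gamma$ with vertex set $\hat H\subseteq P$. It need not be convex or simple. The region $\hat K$ it describes consists of $\Gamma$ and the points around which $\Gamma$ has non-zero winding number. (All proofs also work with odd winding numbers.) Following \cite{KS25}, we scale the Hausdorff distance $d$ to $d_M=d/M$. We ask for both the region and the curve to be accurate, and define the \emph{forward error} as
\[
\max\big(d_M(\hat K,K),\ d_M(\Gamma,\partial K)\big).
\]
Our lower bounds hold for each of the two terms separately.

\section{Perturbation Analysis}

We will measure errors vertically, so that every call of the recursion measures in the same direction. This section converts vertical errors to forward errors.

Let $I=[a_x,b_x]$, and let $f,f^-\colon I\to\mathbb R$ be the functions whose graphs bound $K$ from above and below. The function $f$ is continuous, concave and piecewise linear. If $x$ is a breakpoint of $f$ or an end of $I$, then $(x,f(x))$ belongs to $P$, and we call it a \emph{corner}. The \emph{walls} are the parts of $K$ on the lines $x=a_x$ and $x=b_x$. For $z\in K$ we write
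\[
\gap(z) := f(z_x)-z_y\ge 0 .
\]

\begin{lemma}\label{lem:perturb}
Let $\Gamma\subseteq K$ consist of an upper polygonal path from $a$ to $b$ and a lower one from $b$ to $a$. Suppose that, off the walls, $\gap(z)\le E$ on the upper path and $z_y-f^-(z_x)\le E$ on the lower path. Then the forward error is at most $E/M$.
\end{lemma}

\begin{proof}
Every point of $\Gamma$ is within $E$ of $\partial K$, and $\hat K\subseteq K$ by convexity. So it suffices to show that each $z\in K$ is within $E$ of $\Gamma$, or is an interior point of $K$ that lies in $\hat K$.

Suppose $z$ is on the left wall, at or above $a$. The upper path follows this wall from $a$ to the vertex $z'$ where it first leaves it, possibly $z'=a$. By continuity $\gap(z')\le E$. Either $z$ is between $a$ and $z'$, and so on $\Gamma$, or it is above $z'$, and so within $E$ of $z'$. The other three parts of the walls are handled by the other three ends of the paths.

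Now let $a_x<z_x<b_x$. Both paths meet the vertical line through $z$. If $\gap(z)\le E$, then $z$ and a point of the upper path lie in a common vertical segment of length $E$. The case $z_y-f^-(z_x)\le E$ is symmetric. Otherwise $z$ is interior to $K$, the upper path meets the line only above $z$, and the lower path meets it only below $z$. Then $\Gamma$ winds once around $z$, so $z\in\hat K$.
\end{proof}

\section{Geometric Tests}

Fix a call with $p_x\ne q_x$. We define the \emph{height} of a point $u$ as
\[
v(u) := \orient(p,u,q)/|q_x-p_x| .
\]
If $p_x<q_x$ and the line $pq$ is the graph of $\ell$, then $v(u)=u_y-\ell(u_x)$. Negating both coordinates of all points preserves heights and the form of the tests, and swaps the cases $p_x<q_x$ and $p_x>q_x$. In the proofs of this section we therefore take $p_x<q_x$, and write $s$ for the slope of $\ell$.

\subsection{Right Turn}

The next lemma is a vertical version of Lemmas~1 and~2 of \cite{KS25}. Its bound does not deteriorate for steep or short edges.

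\begin{lemma}\label{lem:test}
Let $p_x\neq q_x$ and $u,u'\in P$. If $\frt(p,q,u,u')$ is true, then $v(u)-v(u')\ge-\eta$. If it is false, then $v(u)-v(u')\le\eta$. In particular, $\rt(p,u,q)$ is true if $v(u)>\eta$ and false if $v(u)<-\eta$.
\end{lemma}

\begin{proof}
Each side of \eqref{eq:test} carries three rounding factors. Dividing by $q_x-p_x$ and by the three factors on the right turns the test into
\[
(1+\theta)(u_y-u'_y)>s(u_x-u'_x),\qquad|\theta|\le\gamma_6 .
\]
This says that $v(u)-v(u')>-\theta(u_y-u'_y)$, and the right side is at most $\eta$ in absolute value. The last claim follows from $v(p)=0$.
\end{proof}

\subsection{Distance Test}

We say that a pivot $r$ has \emph{loss at most $\phi$} if
\[
v(r)\ge v(u)-\phi\quad\text{for all $u\in S$ with $u_x$ between $p_x$ and $q_x$, inclusive.}
\]
We require nothing of a pivot when $p_x=q_x$.

\begin{lemma}\label{lem:loss}
A reduction whose tree has height at most $L$ has loss at most $L\eta$. The key rule has loss at most $5\gamma_4Y$.
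\end{lemma}

\begin{proof}
For a reduction we argue as in \cite[Lemma~3]{KS25}. Along the path from the leaf of $u$ to the root, Lemma~\ref{lem:test} lets the height of the winner drop by at most $\eta$ per node.

In $\key(u)$ each of the two products carries four rounding factors, so for every $u\in P$
\begin{equation}\label{eq:key}
\left|\frac{\key(u)}{q_x-p_x}-v(u)\right|\le\gamma_4\big(|u_y-p_y|+|s(u_x-p_x)|\big).
\end{equation}
Let $u\in S$ with $p_x\le u_x\le q_x$. Then $\ell(u_x)$ is between $p_y$ and $q_y$, so $v(u)\le Y$ and the right side of \eqref{eq:key} is at most $2\gamma_4Y$. We may assume $v(r)<v(u)$. As $r\in S$, we also have $v(r)\ge-\eta\ge-Y$. Hence $|s(r_x-p_x)|=|r_y-p_y-v(r)|\le2Y$, and for $r$ the right side of \eqref{eq:key} is at most $3\gamma_4Y$. Now $\key(r)\ge\key(u)$ gives $v(r)\ge v(u)-5\gamma_4Y$.
\end{proof}

Example~2 of \cite{KS25} suggests that a reduction can drift downwards by alternating between two distant groups of points, if rounding is treated as random. The following input forces such a drift under actual IEEE-754 rounding.

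\begin{example}\label{ex:drift}
Take an IEEE-754 binary format with $t\ge24$ significant bits, rounding to nearest with ties to even. Then $\epsilon=2^{-t}$. Put $N=2^{t-3}$. Integers up to $8N$ and multiples of $8$ up to $64N$ in absolute value are representable. An odd integer with absolute value between $8N$ and $16N$ rounds to the adjacent multiple of $4$.

Let $12\le k\le n\le N/100=1/(800\epsilon)$, and put
\[
e=(6,5),\quad c=(9,7),\quad a=-2Ne-(0,N),\quad b=2Ne-(0,N).
\]
The other $n-2$ points are taken from the table below, with integers $0\le i<n$. We write $\omega(u)=u_y-\frac56u_x$, so that $\omega(e)=0$, $\omega(c)=-\frac12$ and $\omega(a)=\omega(b)=-N$.
\begin{center}
\begin{tabular}{llll}
 & point & $\omega$ & $x$-coordinate in\\ \hline
level $j<k$, $j$ even & $Ne+jc+8ie$ & $-j/2$ & $[6N,7N]$\\
level $j<k$, $j$ odd & $-Ne+jc+8ie$ & $-j/2$ & $[-6N,-5N]$\\
level $k$ & $(k-1)c+(8,8)+8ie$ & $11/6-k/2$ & $[0,N]$\\
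filler & $(0,-N/2)+8ie$ & $-N/2$ & $[0,N]$
\end{tabular}
\end{center}
The levels start at $j=0$. All these points are distinct and representable. We have $M=12N=3/(2\epsilon)$, $Y=20N$ and $\eta<16$. The height above $ab$ is $N+\omega$. By Lemma~\ref{lem:test}, the call $\textsc{Chain}(a,b,P)$ keeps all $n-2$ points, and in that call any point on a level beats any filler. The call $\textsc{Chain}(b,a,P)$ keeps no points.
\end{example}

\begin{lemma}\label{lem:drift}
In the call $\textsc{Chain}(a,b,P)$ of Example~\ref{ex:drift}, every point $u$ on level $j+1$ beats every point $u'$ on level $j$, in either order of the arguments.
\end{lemma}

\begin{proof}
The difference $b-a=4Ne$ is exact and $4N$ is a power of two. So the test $\frt(a,b,u,u')$ is equivalent to
\[
fl\big(6\,fl(u_y-u'_y)\big)>fl\big(5\,fl(u_x-u'_x)\big).
\]
If $j+1<k$, then $u-u'=(\pm2N+8m)e+(9,7)$ for an integer $|m|<n$. Both coordinates are odd, with absolute value between $8N$ and $16N$, so the difference rounds to $(\pm2N+8m)e+(8,8)$. If $j+1=k$, the difference is $(\pm N+8m)e+(8,8)$ and is computed exactly. In both cases the two products are multiples of $8$ of absolute value at most $60N+240n+48\le64N$, so they are exact. The left one exceeds the right one by $6\cdot8-5\cdot8=8$, and the test is true. Swapping $u$ and $u'$ negates both sides, and makes it false.
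\end{proof}

A random input order slows the drift, but does not stop it. Part~(b) below applies the argument that Acharya et al.\ \cite[Lemma~6]{Acharya16} give for an abstract adversarial comparator.

\begin{lemma}\label{lem:random}
Let $p_x\ne q_x$, and let the sequential reduction scan $S$ in uniformly random order, comparing each point with the current winner.
\begin{enumerate}
\item[(a)] The expectation of $\max_Sv-v(r)$ is $O(\eta\log n/\log\log n)$.
\item[(b)] Take Example~\ref{ex:drift} without fillers, and let the levels $0,\dots,j$ together hold $k^j$ points for each $j\le k$. Then the first pivot is on level $k$ with probability at least $1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For non-empty sets $A_0\subseteq\dots\subseteq A_k\subseteq S$, let $\tau_j$ be the last position that holds a point of $A_j$. The event $\tau_{j-1}<\tau_j$ is independent of the relative order within $A_{j-1}$. Therefore
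\begin{equation}\label{eq:records}
\Pr[\tau_0<\dots<\tau_k]=\prod_{j=1}^k\left(1-\frac{|A_{j-1}|}{|A_j|}\right).
\end{equation}

For (a), let $V=\max_Sv$, let $k\ge1$ be arbitrary, and take $A_j=\{u\in S\mid v(u)\ge V-2j\eta\}$. Suppose $\tau_{j-1}=\tau_j$ for some $j\le k$. Just after this position the winner has height at least $V-(2j-1)\eta$. All later points are more than $\eta$ lower, so none of them beats it. By \eqref{eq:records}, the bound $1-x\le\exp(-x)$ and the inequality of arithmetic and geometric means,
\[
\Pr[V-v(r)>2k\eta]\le\exp(-kn^{-1/k}).
\]
For $k\ge k_0:=\lceil2\ln n/\ln\ln n\rceil$ this is at most $\exp(-k/\sqrt{\ln n})$. Summing over $k$ bounds the expectation by $2\eta(k_0+\sqrt{\ln n})$.

For (b), let $A_j$ consist of the levels $0,\dots,j$. Then \eqref{eq:records} equals $(1-1/k)^k\ge1/3$. On this event, we claim that from position $\tau_j$ onwards the winner has level at least $j$. This is trivial for $j=0$. The point at $\tau_{j+1}$ has level $j+1$, so it replaces a winner of level $j$ by Lemma~\ref{lem:drift}, and only higher levels come after it. The claim follows by induction, and $j=k$ gives (b).
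\end{proof}

\section{Numerical Stability of Quickhull}

We now turn from single calls to the whole recursion.

\begin{theorem}\label{thm:main}
Let $\phi\ge\eta$. If every pivot in a run of Algorithm~\ref{alg:qh} has loss at most $\phi$, then the forward error is at most $(2\phi+\eta)/M$.
\end{theorem}

\begin{proof}[Proof sketch]
We compare each call with the true hull of the entire input. As long as this hull rises more than $2\phi$ above the current edge, the corner where it rises highest cannot have been discarded. The pivot competes with that corner, so it lies within $\phi$ of the true boundary, regardless of earlier errors. Once the hull rises at most $2\phi$, the tests may stop making geometric sense. But by then the convex hull of all remaining points is close to the true boundary, and no later decision can take the output out of that set.
\end{proof}

Rounding can leave points in $S$ that lie beyond the ends of the edge. The third invariant of the full proof controls these points.

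\begin{proof}
Put $E=2\phi+\eta$. We show that $\gap\le E$ on the upper chain, off the walls. Negating all coordinates gives the corresponding statement for the lower chain, and Lemma~\ref{lem:perturb} then proves the theorem.

Consider a call with $p_x<q_x$, with line $\ell$, height $v$ and filtered set $S$. Put
\[
J=[p_x,q_x],\qquad C=CH(S\cup\{p,q\}),\qquad g=f-\ell .
\]
The function $g$ is concave on $I$. The chain returned by the call has all its vertices in $S\cup\{p,q\}$, so it lies in $C$. Lemma~\ref{lem:test} gives $v\ge-\eta$ on $S\cup\{p,q\}$, and hence on $C$, because $v$ is affine. Therefore
\begin{equation}\label{eq:gap}
\gap(z)=g(z_x)-v(z)\le g(z_x)+\eta\qquad\text{for all }z\in C .
\end{equation}
We say that a call is \emph{regular} if $p_x<q_x$ and the following hold.
\begin{enumerate}
\item[(i)] We have $\gap(p)\le\phi$ or $p_x=a_x$, and we have $\gap(q)\le\phi$ or $q_x=b_x$.
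\item[(ii)] Every $u\in P$ with $u_x\in J$ and $v(u)>\eta$ belongs to $S$.
\item[(iii)] Every $z\in C$ with $z_x\notin J$ has $\gap(z)\le\phi+\eta$.
\end{enumerate}
The call $\textsc{Chain}(a,b,P)$ is regular: (ii) follows from Lemma~\ref{lem:test}, and the others from $J=I$. We prove by induction on $|S|$ that a regular call returns a chain with $\gap\le E$ off the walls. Let $G=\max_Jg$.

If $G\le2\phi$, then \eqref{eq:gap} and (iii) give $\gap\le E$ on all of $C$. This settles the call without any reference to its descendants.

Assume from now on that $G>2\phi$. We first locate the pivot. The maximum $G$ is attained at a breakpoint of $f$ or at an end of $J$. Since $g(p_x)=\gap(p)$ and $g(q_x)=\gap(q)$, condition (i) shows that an end of $J$ attaining $G$ is an end of $I$. Either way there is a corner $w\in P$ with $w_x\in J$ and $v(w)=G>\eta$. By (ii) we have $w\in S$. So $S$ is not empty, and the pivot satisfies
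\begin{equation}\label{eq:pivot}
v(r)\ge G-\phi>\phi .
\end{equation}
If $x\in I$ and $x<p_x$, then $p_x\ne a_x$, so $g(p_x)\le\phi<g(w_x)$. Thus $x<p_x<w_x$, and concavity gives $g(x)\le g(p_x)$. The same reasoning applies to $x>q_x$, so
\begin{equation}\label{eq:outside}
g\le\phi\ \text{ on } I\setminus J,\qquad g\le G\ \text{ on } I .
\end{equation}
As $g(r_x)\ge v(r)>\phi$, it follows that $r_x\in J$. Moreover,
\begin{equation}\label{eq:gapr}
\gap(r)=g(r_x)-v(r)\le G-(G-\phi)=\phi .
\end{equation}

Now consider $\textsc{Chain}(p,r,S)$, and mark its data with a prime. If $r_x=p_x$, then $g(p_x)>\phi$, so $p_x=a_x$ by (i), and $r$ is directly above $p$. For every $u\in P$, the test $\rt(p,u,r)$ then has left side zero and right side non-negative. So $S'$ is empty, and the call returns an edge on a wall.

If $r_x>p_x$, we check that the call is regular. The affine function $\ell'-\ell$ is zero at $p_x$ and equals $v(r)>0$ at $r_x$. Hence
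\begin{equation}\label{eq:lines}
\ell'(x)\ge\ell(x)\ \text{ for }x\ge p_x,\qquad \ell'(x)\ge\ell(x)+v(r)\ \text{ for }x\ge r_x .
\end{equation}
\begin{enumerate}
\item[(i)] The condition on $p$ is inherited, and the one on $r$ is \eqref{eq:gapr}.
\item[(ii)] Let $u\in P$ with $u_x\in J'$ and $v'(u)>\eta$. Then $u_x\in J$, and $v(u)\ge v'(u)>\eta$ by \eqref{eq:lines}. So $u\in S$, and Lemma~\ref{lem:test} gives $u\in S'$.
\item[(iii)] Let $z\in C'\subseteq C$. If $z_x<p_x$, we use (iii) for the parent call. If $z_x>r_x$, then \eqref{eq:lines}, \eqref{eq:outside} and \eqref{eq:pivot} give
\[
g'(z_x)\le g(z_x)-v(r)\le G-v(r)\le\phi .
\]
Applying \eqref{eq:gap} to the child call yields $\gap(z)\le\phi+\eta$.
\end{enumerate}

The call $\textsc{Chain}(r,q,S)$ is treated in the same way. If $r_x=q_x$, then $q_x=b_x$ and $r$ is directly above $q$. The test $\rt(r,u,q)$ again has left side zero and right side non-negative, so the call returns an edge on a wall. If $r_x<q_x$, the three checks apply with left and right exchanged.

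Neither child keeps $r$, so both filtered sets are smaller than $S$. The induction hypothesis applies to each regular child, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
With reductions of height at most $L$, where $L\ge1$, Algorithm~\ref{alg:qh} has forward error at most $(4L+2)\gamma_6$. With the key rule it has forward error at most $93\epsilon$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:loss} and $Y\le2M$. For the key rule this gives $2(10\gamma_4+\gamma_6)\le2\gamma_{46}<93\epsilon$.
\end{proof}

A poor pivot can dent the output polygon, but it cannot cause a point far outside the output's convex hull to be lost.

\begin{theorem}\label{thm:hull}
For any choice of pivots, Algorithm~\ref{alg:qh} satisfies
\[
d_M(CH(\hat H),K)\le\eta/M<13\epsilon .
\]
\end{theorem}

\begin{proof}
Suppose $u\in P$ lies more than $\eta$ vertically above $CH(\hat H)$. Consider a call with $u\in X$, $p_x<q_x$ and $u_x\in[p_x,q_x]$, such as the first one. As $p,q\in\hat H$, we have $v(u)>\eta$. So $u\in S$, and a pivot $r$ is chosen. One of the children has the same three properties. It is $\textsc{Chain}(r,q,S)$ if $r_x\le p_x$, it is $\textsc{Chain}(p,r,S)$ if $r_x\ge q_x$, and otherwise it is a child whose interval contains $u_x$. This gives an infinite sequence of nested calls, which is impossible because $S$ shrinks.

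By symmetry no point of $P$ is more than $\eta$ below $CH(\hat H)$. So the $\eta$-neighbourhood of $CH(\hat H)$ contains $P$, and being convex it contains $K$. Finally, $CH(\hat H)\subseteq K$.
\end{proof}

\subsection{Backward Stability}

The \emph{monotone variation} of Algorithm~\ref{alg:qh} makes two changes. First, $u$ enters $S$ only if, in addition, $u_x$ is strictly between $p_x$ and $q_x$. The sets of sibling calls are then disjoint. Second, let $a^+,a^-$ be the top and bottom of the left wall, and $b^+,b^-$ those of the right wall. The output is
\[
\textsc{Chain}(a^+,b^+,P),\quad b^+b^-,\quad \textsc{Chain}(b^-,a^-,P\setminus S^+),\quad a^-a^+,
\]
where $S^+$ is the filtered set of the first call, and edges of length zero are omitted. Both chains are strictly monotone in $x$, and no vertex is listed twice.

\begin{theorem}\label{thm:backward}
Suppose every pivot of the monotone variation has loss at most $\phi$, where $\phi\ge\eta$. Then the forward error is at most $(\phi+\eta)/M$. Furthermore, for any $\beta>\phi+\eta$ we can move each point of $P$ vertically by at most $\beta$, so that the output lists exactly the vertices of the convex hull of the moved points, in clockwise order. With the key rule, moves of at most $54\epsilon M$ suffice.
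\end{theorem}

\begin{proof}
We keep the notation of Theorem~\ref{thm:main}. Now every $z\in C$ has $z_x\in J$. We redefine a call of the upper chain to be regular if $\gap(p),\gap(q)\le\phi$ and $S$ contains every $u\in P$ with $p_x<u_x<q_x$ and $v(u)>\eta$. The first call is regular.

If a regular call has $G\le\phi$, then \eqref{eq:gap} gives $\gap\le\phi+\eta$ on its chain. Otherwise $G$ is attained at a corner strictly inside $J$. This corner is in $S$, because $G>\eta$. So $v(r)\ge G-\phi>0$ and $\gap(r)\le\phi$. By \eqref{eq:lines}, its mirror image and Lemma~\ref{lem:test}, both children are regular. Induction gives $\gap\le\phi+\eta$ on the upper chain.

A point more than $\eta$ below the line $b^-a^-$ is also more than $\eta$ below $a^+b^+$, so it is not in $S^+$. The same argument therefore applies to the lower chain. Lemma~\ref{lem:perturb}, with the wall edges counted as part of the lower path, gives the forward bound.

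Let $\psi(x)=\sigma(x-a_x)(b_x-x)$, with $\sigma>0$ so small that $\psi\le\beta-\phi-\eta$ on $I$. Move the vertices of the upper chain up to the graph of $f+\psi$, and those of the lower chain down to the graph of $f^--\psi$. The points $a^\pm,b^\pm$ stay in place, and no point moves more than $\beta$. The first function is strictly concave and the second is strictly convex. So the moved vertices are distinct extreme points of the convex set between the two graphs, and they are listed clockwise. In particular they are exactly the vertices of their convex hull $Q$.

The upper boundary of $Q$ is nowhere below the upper chain, so it is nowhere below $f-\phi-\eta$. Likewise its lower boundary is nowhere above $f^-+\phi+\eta$. Every remaining point of $P$ can thus be moved vertically into $Q$ over a distance of at most $\phi+\eta$.

For the key rule, $\phi+\eta=(5\gamma_4+\gamma_6)Y<54\epsilon M$.
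\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Run Algorithm~\ref{alg:qh} in the arithmetic of Example~\ref{ex:drift}, and let $4\le n\le1/(800\epsilon)$.
\begin{enumerate}
\item[(a)] There is an input of $n$ points on which the key rule and every reduction have forward error at least $\epsilon/4$.
\item[(b)] If a reduction uses a tree of height $L\ge12$ for $n-2$ points, then some ordered input of $n$ points gives a forward error of at least $L\epsilon/11$.
\item[(c)] Let $n=k^k+2$ with $k\ge12$. There is a set of $n$ points such that, in uniformly random order, the sequential reduction has the following property with probability at least $1/3$. The forward error is at least $k\epsilon/11$, and the distance from the first pivot to $ab$ is at least $k\epsilon M/11$ short of the maximum.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Example~\ref{ex:drift}. For (a), take instead $a=-2Ne$ and $b=2Ne$, together with $u=-c$, $w=(0,-N)$ and $n-4$ fillers. Again $M=12N$ and $Y=20N$. As in Lemma~\ref{lem:drift}, the difference $u-a$ rounds to $2Ne-(8,8)$ and the products are exact, so $\rt(a,u,b)$ is false. The other points are far below $ab$, so the upper chain is the edge $ab$. In the lower call, $w$ has height $N$ and all other points have height at most $N/2$. By Lemmas~\ref{lem:test} and~\ref{lem:loss}, each rule chooses $w$. The remaining points have height below $-N/3$ for both $bw$ and $wa$, and are discarded. The output is the triangle $abw$, on which $\omega\le0$. But $u\in\partial K$ has $\omega(u)=1/2$, so its distance to the triangle is at least $3/\sqrt{61}>\epsilon M/4$.

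For (b) and (c) we first prove a claim about Example~\ref{ex:drift}: if levels $0$ and $1$ are occupied and the first pivot $r$ is on level $k$, then the forward error is at least $k\epsilon/11$.

We have $0\le r_x\le N$ and $-k/2\le\omega(r)\le-k/3$. In the coordinates $(x,\omega)$, the line $ar$ has slope at least $(N-k/2)/(13N)\ge1/14$. For $x\ge6N$ it therefore has $\omega\ge5N/14-k/2>\eta$. By Lemma~\ref{lem:test}, $\textsc{Chain}(a,r,S)$ discards all even levels below $k$. Similarly the line $rb$ has slope at most $-1/14$, and $\textsc{Chain}(r,b,S)$ discards all odd levels below $k$. The table in Example~\ref{ex:drift} and the inequality $\frac k4\cdot\frac65\le\frac k3$ show that the remaining points of the two calls, with their endpoints, lie in the respective half-planes
\[
W_1=\Big\{\omega\le-\frac k4\Big(1+\frac{x}{5N}\Big)\Big\},\qquad
W_2=\Big\{\omega\le-\frac k4\Big(1-\frac{x}{5N}\Big)\Big\}.
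\]
So do the chains they return. The lower chain is the edge $ba$, where $\omega=-N$. Hence $\Gamma\subseteq W_1\cup W_2$. The complement of this union is connected and unbounded, so also $\hat K\subseteq W_1\cup W_2$.

A segment from level $1$ to level $0$ crosses $x=0$, so the point $z=(0,f(0))\in\partial K$ has $\omega(z)\ge-1/2$. It lies at least $k/4-1/2\ge k/5$ above both half-planes. In the coordinates $(x,y)$ their boundaries have slopes $5/6\pm k/(20N)\in[0,1]$. The distance from $z$ to $\hat K$ is therefore at least $k/(5\sqrt2)>k\epsilon M/11$, which proves the claim.

For (b), take $k=L$. Put a point of level $0$ on a deepest leaf. The path from this leaf to the root is joined by $L$ subtrees. Put one point of level $j$ in the $j$-th of them, counted from the leaf, and fillers on all other leaves. The point of level $j$ wins its subtree, and then beats the point of level $j-1$ by Lemma~\ref{lem:drift}. So the pivot is on level $k$, and the claim applies.

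For (c), use the input of Lemma~\ref{lem:random}(b) and the claim. A pivot on level $k$ is at least $k/3$ lower than level $0$, which amounts to a distance of at least $2k/\sqrt{61}>k\epsilon M/11$.
\end{proof}

\subsection{Discussion}

The table compares the worst-case forward errors. The lower bounds in the last column are for $4\le n\le1/(800\epsilon)$, and the upper bounds are for all $n$.
\begin{center}
\begin{tabular}{lll}
Pivot rule & Bound of \cite{KS25} & This paper\\ \hline
sequential reduction & $O(Dn\epsilon)$ & $\Theta(n\epsilon)$\\
blocked reduction & $O(D\sqrt n\,\epsilon)$ & $\Theta(\sqrt n\,\epsilon)$\\
pairwise reduction & $O(D\log(n)\epsilon)$ & $\Theta(\log(n)\epsilon)$\\
key rule & not analysed & $\Theta(\epsilon)$
\end{tabular}
\end{center}

Koopman and Scholz avoid comparing computed orientations, because their last subtraction can cancel. Cancellation does destroy the relative accuracy of a small key, but Theorem~\ref{thm:main} needs only absolute accuracy. Keys are also totally ordered, so they cannot drift as in Lemma~\ref{lem:drift}. A binary tree with $n-2$ leaves has height at least $\log_2(n-2)$, so the worst case of the key rule is asymptotically better than that of every reduction.

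Hypothesis~1 of \cite{KS25} states that the sequential reduction, in random order, misses the largest distance by $O(\epsilon M)$ in expectation. In Theorem~\ref{thm:lower}(c) we have $k=\Theta(\log n/\log\log n)$. So the hypothesis cannot hold with a constant independent of $n$ and $\epsilon$, and Lemma~\ref{lem:random}(a) gives the correct growth rate. The growth is slow and our inputs are huge, so this does not conflict with the experiments in \cite{KS25}.

\section{Related and Future Work}

The planar algorithm goes back to Eddy \cite{Eddy77} and Bykat \cite{Bykat78}. Barber et al.\ \cite{Barber96} treat general dimension, and handle imprecision by merging facets. The closest work to ours is that of Koopman and Scholz \cite{KS25}, from whom we take the tests, the reductions and the scaled distance. Their proof perturbs the input once per recursion level, which is the source of the factor $D$. Selecting the pivot by its orientation is a known implementation choice \cite{Hoang15}, and separating subproblems by $x$-coordinate is familiar from Kirkpatrick and Seidel \cite{Kirkpatrick86}. What we add for these two ideas is the error analysis.

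Other hull algorithms have been designed specifically for rounded arithmetic. Fortune \cite{Fortune89} gives a stable version of Graham Scan. Theorem~\ref{thm:backward} uses his notion of stability, in which the combinatorial output is correct for a nearby input. Jaromczyk and Wasilkowski \cite{Jaromczyk94} compute a truly convex polygon. Li and Milenkovic \cite{Li90} and Guibas et al.\ \cite{Guibas93} compute strongly convex approximate hulls with an error independent of $n$. Such an error was therefore known to be attainable, and our results show that Quickhull attains it without tolerances, extra precision or a repair step.

Unlike those of \cite{Jaromczyk94,Li90,Guibas93}, our output polygon need not be convex in the original coordinates. If convexity is required, the two sorted chains of the monotone variation can be merged and passed to Andrew's scan \cite{Andrew79} with exact predicates \cite{Shewchuk97}. This computes $CH(\hat H)$ with only $O(|\hat H|)$ exact tests.

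Finding a maximum with comparisons that may fail on close values has been studied by Ajtai et al.\ \cite{Ajtai15} and Acharya et al.\ \cite{Acharya16}. There an adversary decides the close comparisons. Lemma~\ref{lem:drift} shows that IEEE-754 rounding can play this role for the distance test.

Two questions remain open. An in-place implementation may offer a point to the second recursive call only if the first one rejects it. Invariant~(ii) is not established for that partition, so our bounds do not cover it, although the monotone variation provides disjoint sets in another way. Our proof also uses that a planar subproblem lives over an interval, and we do not know an analogue in three dimensions.

\section{Conclusion}

Barring overflow and underflow, the forward error of Algorithm~\ref{alg:qh} is controlled by its worst single pivot, at any recursion depth. If pivots come from a tree of distance tests, the worst-case error is proportional to the height of that tree for $n\le1/(800\epsilon)$. If they come from one computed orientation per point, the error is at most $93\epsilon$ for all $n$. We therefore recommend the key rule. Combined with the monotone variation, it also gives the exact vertex list of an input within $54\epsilon M$ of the original.

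\end{document}
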